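# A short convergence proof for a decomposition algorithm with partial derivative information

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi and Risi proposed a two-block minimization method that alternates a pattern search step with an Armijo linesearch. They proved that the iterates have a stationary limit point when the objective function is continuously differentiable, the initial level set is compact and the search directions satisfy standard conditions. We give a shorter, self-contained proof under the same assumptions. Its main ingredient is an inequality that holds for every trial step of the linesearch, accepted or not, and that makes the asymptotic analysis of the Armijo steplengths unnecessary.

**Keywords** Unconstrained optimization · Block decomposition · Pattern search · Armijo linesearch

## 1 Introduction

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuously differentiable, and consider the problem

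$$\min_{x=(y,z)} f(x), \tag{1}$$

in which $\nabla_z f$ can be evaluated but $\nabla_y f$ cannot. This happens, for example, in likelihood estimation when the parameters $y$ enter through a numerically integrated differential equation [8].

For Problem (1), Liuzzi and Risi [8] designed a block decomposition method (see [5] for such methods in general). It updates $y$ by pattern search [6,10] and $z$ by an Armijo linesearch [2]. Their main result [8, Theorem 6] states that, under Assumptions 1 and 2 below, some limit point of the iterates is stationary. Their proof, the only one we know of, rests on two asymptotic propositions established in an appendix. The first shows that the pattern search stepsize vanishes by tracing each failure back to the latest success, with separate cases for finitely and infinitely many successes. The second follows the classical analysis of the Armijo rule [2, Proposition 1.2.1]. It shows by contradiction that the linesearch displacements vanish, and then by another contradiction that the slopes vanish, applying the mean value theorem to the last rejected step.

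Here we prove the same theorem directly. A one-line recursion replaces the case analysis for the stepsize. The two contradiction arguments for the linesearch are replaced by the elementary inequality (4), in which we simply pass to the limit. We need no information on the limiting behavior of the Armijo steplengths or displacements.

Several ideas are borrowed. Taking limits along unsuccessful iterations is standard in direct search [1,6], and our argument for $\nabla_y f$ is the usual one, also used in [8]. It is well known that sufficient decrease drives the stepsize to zero [3]. A brief analysis of direct search is given in [7], for Lipschitz gradients and a stepsize that never expands. Freezing a trial step and appealing to continuity is an old device, found in Polak's treatment of Armijo-type methods [9]; see [4,11] for related recent arguments. Inequality (4) expresses this device in a form that survives passage to the limit. We have not seen that form elsewhere.

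We write $\|\cdot\|$ for the Euclidean norm and $\{x^k\}_H$ for the subsequence indexed by a set $H$. When added to a point $(y,z)$, directions $p\in\mathbb R^n$ and $d\in\mathbb R^m$ stand for $(p,0)$ and $(0,d)$. The starting point $x^0$ is subject to the following condition.

**Assumption 1** The set $\mathcal L_0=\{x: f(x)\le f(x^0)\}$ is compact.

Sections 2 and 3 describe the two iteration maps of [8], and Sect. 3 also proves inequality (4). Section 4 contains the algorithm and the convergence proof. Section 5 treats the opposite order of the blocks.

## 2 The derivative-free mapping

Let $D\subset\mathbb R^n$ be a finite set of unit vectors whose nonnegative linear combinations fill $\mathbb R^n$. Let $\sigma:(0,\infty)\to(0,\infty)$ be non-decreasing, with $\sigma(t)/t\to0$ as $t\to0^+$. The forcing functions used in [8] have these properties.

> **Iteration Map** $DF(x,\Delta)$
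>
> INPUT: $x=(y,z)$, $\Delta>0$.
>
> DATA: $D$, $\sigma$, $\theta\in(0,1)$, $\phi\ge1$.
>
> STEP 1: If some $p\in D$ satisfies $f(x+\Delta p)\le f(x)-\sigma(\Delta)$, put $\tilde y=y+\Delta p$ and $\Delta^+=\phi\Delta$ (*success*). If none does, put $\tilde y=y$ and $\Delta^+=\theta\Delta$ (*failure*).
>
> OUTPUT: $\tilde y$, $\Delta^+$.

A success lowers $f$ by at least $\sigma(\Delta)$, and only a failure reduces the stepsize.

## 3 The derivative-based linesearch mapping

The second map starts from a point $u\in\mathbb R^{n+m}$ and moves along a direction $d\in\mathbb R^m$. We write

$$s=s(u,d)=-\nabla_z f(u)^\top d$$

for the rate of descent, and impose the conditions of [8] on the directions.

**Assumption 2** There are constants $r,R>0$ such that every pair $(u,d)$ passed to the linesearch satisfies

$$s(u,d)\ge r\|\nabla_z f(u)\|^2, \tag{2a}$$

$$\|d\|\le R\|\nabla_z f(u)\|. \tag{2b}$$

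> **Iteration Map** $LS(u,d)$
>
> INPUT: $u\in\mathbb R^{n+m}$, $d\in\mathbb R^m$.
>
> DATA: $\gamma,\delta\in(0,1)$, $\Lambda>0$, and the set of trial steps $T=\{\delta^j\Lambda: j=0,1,\dots\}$.
>
> STEP 1: Let $\beta$ be the largest $t\in T$ such that
> $$f(u)-f(u+td)\ge\gamma ts. \tag{3}$$
>
> OUTPUT: $\beta$.

The map is well defined. If $\nabla_z f(u)\neq0$, then $[f(u)-f(u+td)]/t\to s>\gamma s$ as $t\to0^+$, so all small $t$ satisfy (3). If $\nabla_z f(u)=0$, then $d=0$ and every $t$ satisfies (3). In the latter case [8] sets $\beta=0$, which gives the same point $u+\beta d=u$.

The only property of the map that we need concerns a single call.

**Proposition 3** *Let $(u,d)$ satisfy (2a) and (2b), and let $\beta=LS(u,d)$. Then $f(u+\beta d)\le f(u)$ and, for every $t\in T$,*

$$f(u)-f(u+\beta d)\ \ge\ \min\bigl\{\gamma ts,\ f(u)-f(u+td)-\gamma ts\bigr\}. \tag{4}$$

*Proof* The left-hand side is at least $\gamma\beta s\ge0$. This proves the first claim, and it proves (4) when the second entry of the minimum is negative. Otherwise $t$ satisfies (3), so $\beta\ge t$ and $\gamma\beta s\ge\gamma ts$. □

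## 4 The two-block algorithm and its convergence

The method of [8] combines the two maps as follows.

> **Algorithm 1**
>
> **Data:** $x^0=(y^0,z^0)$, $\Delta^0>0$, $c\ge1$. For $k=0,1,\dots$ perform Steps 1 and 2.
>
> **Step 1:** *Update of $y$*
>
> (a) Let $(\tilde y^{k+1},\Delta^{k+1})=DF(x^k,\Delta^k)$.
>
> (b) Take any point $u^k=(y^{k+1},z^k)$ with $f(u^k)\le f(\tilde y^{k+1},z^k)$ and
> $$\|u^k-x^k\|\le c\max\{\Delta^k,\ f(x^k)-f(u^k)\}. \tag{5}$$
>
> **Step 2:** *Update of $z$*
>
> (a) Take a direction $d^k$ and let $\beta^k=LS(u^k,d^k)$.
>
> (b) Take any point $x^{k+1}=(y^{k+1},z^{k+1})$ with $f(x^{k+1})\le f(u^k+\beta^kd^k)$.

*Remark 4* The choices $u^k=(\tilde y^{k+1},z^k)$ and $x^{k+1}=u^k+\beta^kd^k$ are always admissible. Assumption 2 refers to the pairs $(u^k,d^k)$, as it does in the proof of [8, Theorem 6]. A direction satisfying (2a) only at $x^k$ could point uphill at $u^k$, and the linesearch might then not terminate.

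Let $H$ be the set of iterations at which $DF$ fails. We can now prove [8, Theorem 6].

**Theorem 5** *Let $f$ be continuously differentiable, let Assumptions 1 and 2 hold, and let $\{x^k\}$ be produced by Algorithm 1. Then:*

(i) *every $x^k$ lies in $\mathcal L_0$;*

(ii) *$\{x^k\}$ has a limit point that is stationary for $f$. More precisely, $H$ is infinite and every limit point of $\{x^k\}_H$ is stationary.*

*Proof* No step of the algorithm increases $f$:

$$f(x^k)\ge f(\tilde y^{k+1},z^k)\ge f(u^k)\ge f(u^k+\beta^kd^k)\ge f(x^{k+1}). \tag{6}$$

Hence $x^k,u^k\in\mathcal L_0$, which gives (i). Since $f$ is bounded below on $\mathcal L_0$, the total decrease $\varepsilon_k=f(x^k)-f(x^{k+1})$ tends to zero. It bounds each partial decrease in (6).

*The limit point.* Fix $a>0$ and choose $k_0$ so that $\varepsilon_k<\sigma(a)$ for all $k\ge k_0$. A success at such an iteration gives $\sigma(\Delta^k)\le\varepsilon_k<\sigma(a)$, hence $\Delta^k<a$. Whatever the outcome, therefore,

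$$\Delta^{k+1}\le\max\{\theta\Delta^k,\ \phi a\}\qquad(k\ge k_0).$$

By induction, $\Delta^k\le\max\{\theta^{k-k_0}\Delta^{k_0},\phi a\}$ for $k\ge k_0$. As $a$ is arbitrary, $\Delta^k\to0$. Only failures reduce the stepsize, so $H$ is infinite.

By compactness, $\{x^k\}_H$ has limit points; let $\bar x$ be any of them. The directions $d^k$ are bounded, by (2b) and because $u^k\in\mathcal L_0$. Thus $(x^k,d^k)\to(\bar x,\bar d)$ along some infinite set $K\subseteq H$. By (5), $\|u^k-x^k\|\le c\max\{\Delta^k,\varepsilon_k\}\to0$, so also $u^k\to\bar x$ along $K$.

*The $y$ block.* Let $p\in D$ and $k\in K$. Since $DF$ fails, the mean value theorem gives a point $\xi^k$ between $x^k$ and $x^k+\Delta^kp$ with

$$\nabla_y f(\xi^k)^\top p=\frac{f(x^k+\Delta^kp)-f(x^k)}{\Delta^k}>-\frac{\sigma(\Delta^k)}{\Delta^k}.$$

In the limit, $\nabla_y f(\bar x)^\top p\ge0$ for all $p\in D$. Writing $-\nabla_y f(\bar x)$ as a nonnegative combination of the vectors of $D$, we obtain $-\|\nabla_y f(\bar x)\|^2\ge0$. Hence $\nabla_y f(\bar x)=0$.

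*The $z$ block.* Put $\bar s=s(\bar x,\bar d)$ and fix $t\in T$. Apply (4) to $(u^k,d^k)$, where its left-hand side is at most $\varepsilon_k$. Letting $k\to\infty$ in $K$ and dividing by $t$, we get

$$0\ \ge\ \min\Bigl\{\gamma\bar s,\ \frac{f(\bar x)-f(\bar x+t\bar d)}{t}-\gamma\bar s\Bigr\}.$$

Now let $t\to0$ in $T$. The quotient tends to $\bar s$, so $0\ge\min\{\gamma\bar s,(1-\gamma)\bar s\}$, that is, $\bar s\le0$. Passing to the limit in (2a) gives $r\|\nabla_z f(\bar x)\|^2\le\bar s$. Hence $\nabla_z f(\bar x)=0$, and $\bar x$ is stationary. □

## 5 Concluding remarks

We have obtained the convergence theorem of [8], under its original assumptions, by passing to the limit in three inequalities read off from the algorithm. One controls the stepsize, one comes from a failure of the pattern search, and one holds for an arbitrary trial step of the linesearch.

The same proof covers the variant in [8, Sect. 6] that updates $z$ first. There the linesearch starts from $x^k$, and $DF$ is called at a point $v^k=(y^k,z^{k+1})$ satisfying

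$$f(v^k)\le f(x^k+\beta^kd^k),\qquad \|v^k-x^k\|\le c\max\{\beta^k\|d^k\|,\ f(x^k)-f(v^k)\}.$$

Any $y^{k+1}$ with $f(y^{k+1},z^{k+1})\le f(\tilde y^{k+1},z^{k+1})$ is then accepted. Exactly as above, $\varepsilon_k\to0$, $\Delta^k\to0$, and $(x^k,d^k)\to(\bar x,\bar d)$ along an infinite set $K\subseteq H$. The argument for the $z$ block, with $x^k$ in place of $u^k$, gives $\nabla_z f(\bar x)=0$. By (2b), $d^k\to0$ along $K$, and since $\beta^k\le\Lambda$, it follows that $v^k\to\bar x$ along $K$. The argument for the $y$ block, with $v^k$ in place of $x^k$, then gives $\nabla_y f(\bar x)=0$. So this order of the blocks also requires no separate analysis of the Armijo steplengths.
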